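\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}

\title{Tuning the birth--death Stein test for the Zeta distribution:\\
the optimal separation exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The goodness-of-fit test of Ebner and Hlubinka for the Zeta family applies the generator of
a birth--death process to the functions $x\mapsto t^x$ and integrates the squared sample mean
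against a weight in $t$. We determine how much can be gained by tuning this construction. The
birth rates, the weight, the diagonal of the statistic, the parameter estimate and the critical
value may all depend on $n$ and on one sample mean, rounded to precision of order $n^{-1/2}$.
Under a mild regularity condition on the estimate, the best total variation separation rate of
such tests at $\mathrm{Zeta}(s)$ is $n^{-1/2}$ for $s>7/2$. For $1<s\le7/2$ it is
$n^{-2(s-1)/(2s+3)}$, up to logarithmic factors. An explicit test with a lognormal weight
attains these rates without knowledge of $s$ and keeps its level for every $n$. For $s<7/2$,
unrestricted tests are faster by a power of $n$. If the weight is a fixed measure on $[0,1]$,
no choice of birth rates gives a rate of smaller order than $(\log n)^{1-s}$.
\end{abstract}

{\small\noindent\emph{MSC 2010 subject classifications.} Primary 62G10, Secondary 62C20.\\
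\emph{Key words and phrases.} Goodness-of-fit; Zeta distribution; birth--death process; Stein
operator; separation rate.}

\section{Introduction}\label{sec:intro}

This paper is concerned with the power of goodness-of-fit tests for the Zeta laws $P_s$, the
standard model for counts with a power-law tail. Their probability mass function (pmf) is
\[
p_s(k)=\frac{k^{-s}}{\zeta(s)},\qquad k\in\N,\ s>1.
\]
\citet{EH} build a test for this family from the generator of a birth--death process. Their
test is consistent, but in their simulations it reacts weakly to changes in the tail, and they
suggest trying other weights and other estimators. A third ingredient is free as well, namely
the birth rates, which they set equal to one. We optimize over all three.

Let $X_1,\ldots,X_n$ be i.i.d.\ with law $Q$ and pmf $q$ on $\N$, and consider the hypothesis
\begin{equation}\label{eq:H0}
H_0:\ Q\in\mathcal Z=\{P_s:s>1\}.
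\end{equation}
The difficulty of the problem depends on $s$. Every $Q$ with $0<q(1)<1$ satisfies
$q(1)=p_s(1)$ for exactly one $s$, and we sort the alternatives by this value. Put
\[
\mathcal A_s(\varepsilon)=\{Q:\ q(1)=p_s(1),\ \dtv(Q,\mathcal Z)\ge\varepsilon\},\qquad
\mathcal E_n(s,\varepsilon)=\sup_{Q\in\mathcal A_s(\varepsilon)}\PP_Q(H_0\text{ is accepted}),
\]
where $\dtv$ is the total variation distance. A test \emph{separates at rate $\rho_n$} at $s$ if
$\limsup_n\mathcal E_n(s,K\rho_n)\to0$ as $K\to\infty$.

Tests designed for \eqref{eq:H0} are due to \citet{M09}, \citet{EH} and \citet{BEK}. The
available theory covers null limits, the bootstrap and consistency against fixed alternatives,
and we know of no separation rates for these tests. For a simple discrete null, optimal rates
among all tests are given by \citet{VV} and \citet{BW}; see \citet{Z26} for recent
refinements. \citet{BLY} and \citet{HSB} show that the usual kernel and kernel Stein tests are
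suboptimal over smoothness classes defined by the kernel, and they repair this by spectral
regularization. Their alternatives change with the kernel, so these results do not compare
different Stein operators on a common set of alternatives. The generator approach goes back to
\citet{B88}. The freedom to choose the rates is familiar in distributional approximation
\citep{BX}, and \citet[Section 3.5]{LMO} review discrete Stein operators in statistics.

We now describe the tests. For $\sigma>1$ and birth rates $\lambda_k\ge0$, detailed balance
for $P_\sigma$ gives the death rates $\mu_1=0$ and $\mu_k=\lambda_{k-1}(k/(k-1))^\sigma$,
$k\ge2$. The generator is
\[
Lf(k)=\lambda_k\big(f(k+1)-f(k)\big)+\mu_k\big(f(k-1)-f(k)\big).
\]
A \emph{weight} is a measure $w$ on $(0,\infty)$ such that
\[
\omega(x)=\int t^x(1-t)^2\,w(\mathrm dt)\in(0,\infty)\qquad\text{for all }x\ge2.
\]
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and the norm of
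$L^2(w)$. With $f_t(x)=t^x$, let $h(k)\in L^2(w)$ be the function $t\mapsto Lf_t(k)$. If
$a_k(t)=\lambda_k(1-t)t^k$, then
\begin{equation}\label{eq:h}
h(1)=-a_1,\qquad h(k)=\Big(\frac k{k-1}\Big)^{\sigma}a_{k-1}-a_k,\quad k\ge2.
\end{equation}
For a function $\chi:\N\to\R$ define
\begin{equation}\label{eq:T}
T_n=\frac1n\sum_{i\ne j}\langle h(X_i),h(X_j)\rangle+\sum_{i=1}^n\chi(X_i).
\end{equation}
The choice $\chi=\|h\|^2/n$ gives $T_n=\|n^{-1/2}\sum_ih(X_i)\|^2$. With $\lambda_k\equiv1$
this is the statistic of \citet{EH}. The choice $\chi=0$ gives the corresponding $U$-statistic.

\begin{definition}\label{def:test}
Fix $\phi:\N\to\R$ and put $J_n=\lfloor n^{-1/2}\sum_{i=1}^n\phi(X_i)\rfloor$. A
\emph{generator test} rejects $H_0$ if $T_n>c^*$, where the estimate $\sigma=\widehat s_n$, the
rates $(\lambda_k)$, the weight $w$, the function $\chi$ and the critical value $c^*$ are
arbitrary functions of $(n,J_n)$. The test is \emph{regular at $s$} if, under $P_s$, we have
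$\E\phi(X_1)^2<\infty$ and $(\widehat s_n-s)\log n\to0$ in probability.
\end{definition}

Taking $\phi=0$ covers a known parameter. Taking $\phi=K\log$ covers maximum likelihood
estimation, with the mean of the $\log X_i$ rounded to a multiple of $1/(K\sqrt n)$, where $K$
may be as large as we like. Other moment estimators are covered in the same way, as are exact
parametric bootstrap quantiles. The rounding is Le Cam's discretization device, see
\citet[Section 5.7]{vdV}. It cannot be dropped at this level of generality. If the values of
$\phi$ are linearly independent over $\mathbb Q$, the unrounded sum determines all cell counts,
and $c^*$ could imitate any test based on them.

Our results identify the best rate of regular generator tests, up to logarithmic factors, as
\begin{equation}\label{eq:rate}
\rho_n(s)=\begin{cases}
n^{-2(s-1)/(2s+3)},&1<s<7/2,\\
n^{-1/2}(\log n)^{3/4},&s=7/2,\\
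n^{-1/2},&s>7/2.
\end{cases}
\end{equation}
Theorem \ref{thm:upper} gives one generator test of level $\alpha$ that separates at rate
$\rho_n(s)$ at every $s$. Theorem \ref{thm:lower}, the main result, shows that no regular
generator test of asymptotic level $\alpha$ separates at a rate of smaller order than
\[
\max\big\{n^{-1/2},\ (n\log^3n)^{-2(s-1)/(2s+3)}\big\}.
\]
If the weight is fixed and has bounded support, the same holds with $(\log n)^{1-s}$, whatever
the birth rates. For example, consider detecting distance $\varepsilon$ at $s=2$. With a fixed
weight on $[0,1]$ this takes a sample size exponential in $1/\varepsilon$. With the best rates
and weight it takes $\varepsilon^{-7/2}$ observations, up to logarithms. An unrestricted test
needs only $O(\varepsilon^{-2})$.

The exponent has the following informal explanation. A smooth relative change of $p_s$ on
$\{N,\ldots,2N\}$ moves mass of order $N^{1-s}$, but the generator sees only its increments,
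which have size $1/N$. If the functions $a_k$ are nearly orthogonal, the signal-to-noise ratio
is therefore of order $nN^{-s-3/2}$. One could recover smooth changes by making many consecutive
$a_k$ nearly parallel. But then the powers $t^k$ cancel to exponential accuracy in suitable
combinations, and oscillating changes become invisible.

Section \ref{sec:asy} contains the construction and the lower bounds. Section \ref{sec:comp}
compares generator tests with other procedures, and Section \ref{sec:out} lists what remains
open.

\section{Asymptotics}\label{sec:asy}

The letters $c$ and $C$ denote positive constants that may change from line to line. In Lemmas
\ref{lem:mom}, \ref{lem:window} and \ref{lem:block}, $\sigma$ ranges over a compact subset of
$(1,\infty)$, and the constants depend only on this set. We write $\PP_s$ for $\PP_{P_s}$.

Let $h$ be bounded on the support of $Q$, let $X,X'$ be independent with law $Q$, and put
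$\widetilde h=h-\E h(X)$. The noise of $T_n$ is measured by $\Omega(Q)\ge0$, where
\begin{equation}\label{eq:Omega}
\Omega(Q)^2=\E\langle\widetilde h(X),\widetilde h(X')\rangle^2
=\min_{u:\N\to\R}\E\big[\langle h(X),h(X')\rangle-u(X)-u(X')\big]^2 .
\end{equation}
The second equality is the orthogonality of the Hoeffding decomposition. Since $\Omega(Q)$ is
the Hilbert--Schmidt norm of the covariance operator of $h(X)$, we have
\begin{equation}\label{eq:op}
\E\langle\widetilde h(X),f\rangle^2\le\Omega(Q)\,\|f\|^2\qquad\text{for all }f.
\end{equation}

\subsection{An attainable separation rate}\label{sec:upper}

For $n\ge2$ and $\sigma>1$ put $M=\lceil n^{2/(2\sigma+3)}\rceil$, $v_k=k^{2(\sigma+1)/3}$ and
$y=8M+8$. We choose $\chi=0$ and
\begin{equation}\label{eq:design}
\lambda_k=\sqrt{v_k}\,e^{yk-4k^2}\,\one\{k<M\},\qquad
w(\mathrm dt)=\frac1{\sqrt{8\pi}\,t}\exp\Big(-\frac{(\log t+y)^2}8\Big)\one\{0<t<1\}\,\mathrm dt .
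\end{equation}
Three known ideas enter here. Lognormal moment matrices have their smallest eigenvalue bounded
away from zero \citep{BCI}. The exponent $2/3$ is modelled on \citet{VV}. Removing the diagonal
reduces the noise from a trace to a Hilbert--Schmidt norm, see \citet{G26}.

For a law $Q$ on $\N$ define
\[
d_k=\Big(\frac{k+1}k\Big)^\sigma q(k+1)-q(k),\quad D^2=\sum_{k<M}v_kd_k^2,\quad
S=\sum_{k<M}k^{(4-2\sigma)/3},\quad \Lambda=\frac{nD^2}{\sqrt S}.
\]

\begin{lemma}\label{lem:mom}
For nonrandom $\sigma$, the choice \eqref{eq:design} and every law $Q$ on $\N$, we have
\begin{gather}
\dtv(Q,P_\sigma)\le C\big(\sqrt\Lambda\,S^{3/4}n^{-1/2}+|q(1)-p_\sigma(1)|+M^{1-\sigma}\big),
\label{eq:tv}\\
\tfrac1{10}\Lambda\sqrt S\le\E_QT_n\le2\Lambda\sqrt S,\qquad
\Var_QT_n\le CS(1+\Lambda)^{3/2}.\label{eq:mom}
\end{gather}
\end{lemma}

\begin{proof}
Write $p=p_\sigma$ and $z_k=q(k)/p(k)$. Then $d_k=p(k)(z_{k+1}-z_k)$, so
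\begin{equation}\label{eq:z}
|z_k-z_1|\le\sum_{j<k}|d_j|/p(j).
\end{equation}
Using $\sum_{k>j}p(k)\le jp(j)/(\sigma-1)$, we get
\[
\dtv(Q,P_\sigma)=\sum_kp(k)(1-z_k)_+\le|z_1-1|+C\sum_{j<M}j|d_j|+CM^{1-\sigma}.
\]
Since $\sum_{j<M}j^2/v_j=S$, the middle sum is at most $D\sqrt S=\sqrt\Lambda S^{3/4}n^{-1/2}$.
This proves \eqref{eq:tv}.

Substituting $t=e^{-u}$ and completing the square gives $\omega(x)=e^{-xy+2x^2}\xi(x)$. Here
$\xi(x)=\E(1-e^{-U})_+^2$, and $U$ is normal with mean $y-4x$ and variance $4$. For $x\le2M$ the
mean is at least $8$, so $1\ge\xi(x)\ge(1-e^{-2})^2\,\PP(U>2)\ge1/2$. Hence, for $j,k<M$,
\[
\langle a_j,a_k\rangle=\lambda_j\lambda_k\,\omega(j+k)=\sqrt{v_jv_k}\,\Gamma_{jk},\qquad
\Gamma_{jk}=\xi(j+k)e^{-2(j-k)^2}.
\]
The off-diagonal row sums of $\Gamma$ are at most $2\sum_{i\ge1}e^{-2i^2}<0.28$, so its
eigenvalues lie in $[1/5,2]$. By \eqref{eq:h}, the mean $\theta=\E_Qh(X)$ equals
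$\sum_{k<M}d_ka_k$. Thus $D^2/5\le\|\theta\|^2\le2D^2$, and the bounds on
$\E_QT_n=(n-1)\|\theta\|^2$ follow.

The Hoeffding decomposition and \eqref{eq:op} give
\begin{equation}\label{eq:var}
\Var_QT_n\le4n\,\Omega(Q)\|\theta\|^2+2\,\Omega(Q)^2 ,
\end{equation}
so it suffices to show $\Omega(Q)^2\le CS(1+\Lambda)$. Put $\bar q_k=q(k)+q(k+1)$. By
\eqref{eq:Omega} with $u=0$ and by \eqref{eq:h},
\[
\Omega(Q)^2\le C\sum_{j,k<M}\Gamma_{jk}^2\,v_j\bar q_j\,v_k\bar q_k\le C\sum_{k\le M}v_k^2q(k)^2 .
\]
The sequence $v_jp(j)^2$ decreases. So \eqref{eq:z}, the bound $z_1\le\zeta(\sigma)$ and the
Cauchy--Schwarz inequality yield $q(k)\le k^{-\sigma}+D\sqrt{k/v_k}$ for $k\le M$. Therefore
$\Omega(Q)^2\le CS+CD^2M^2v_M$. Finally, $M^{\sigma+3/2}\le Cn$ and
$S\ge cM^{(7-2\sigma)/3}$, whence
\[
M^2v_M=M^{\sigma+3/2}M^{(7-2\sigma)/6}\le Cn\sqrt S .
\]
This gives $D^2M^2v_M\le C\Lambda S$, as required.
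\end{proof}

We estimate $s$ from the first cell. Let $\phi(x)=\one\{x=1\}$. On the event $J_n=j$, let
$\widehat s_n$ solve $1/\zeta(\widehat s_n)=j/\sqrt n$ if $0<j<\sqrt n$, and put
$\widehat s_n=2$ otherwise. Denote by $T_n^{(j)}$ the statistic given by \eqref{eq:design} with
this nonrandom value of $\sigma$. For $\alpha\in(0,1)$ put $A=1+\alpha^{-1/2}$ and
\[
\mathcal S_j=\{s>1:\ |\sqrt n\,p_s(1)-j|\le A\}.
\]
Let $c^*(j)$ be the supremum over $s\in\mathcal S_j$ of the $(1-\alpha/(4A+2))$-quantile of
$T_n^{(j)}$ under $P_s$. It is finite because $T_n^{(j)}$ is bounded.

\begin{theorem}\label{thm:upper}
The generator test that rejects if $T_n^{(J_n)}>c^*(J_n)$ satisfies
$\PP_s(H_0\text{ is rejected})\le\alpha$ for all $n\ge2$ and $s>1$. At every $s>1$ it is regular
and separates at the rate $\rho_n(s)$ in \eqref{eq:rate}.
\end{theorem}

\begin{proof}
If $q(1)=p_s(1)$, Chebyshev's inequality gives
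\begin{equation}\label{eq:J}
\PP_Q\big(|J_n-\sqrt n\,p_s(1)|>1+x\big)\le1/(4x^2),\qquad x>0.
\end{equation}
The function $1/\zeta$ has a positive derivative, so $\widehat s_n-s=O_\PP(n^{-1/2})$ and the
test is regular. Moreover, $\PP_s(s\notin\mathcal S_{J_n})\le\alpha/4$, and
$s\in\mathcal S_j$ holds for at most $2A+1$ integers $j$. The rejection probability under $P_s$
is thus at most $\alpha/4+\alpha/2$.

Now fix $s$ and $x$, and let constants depend on $s$, $x$ and $\alpha$. Let $n$ be large and
$|j-\sqrt n\,p_s(1)|\le1+x$. The corresponding $\sigma$ and all $s'\in\mathcal S_j$ lie within
$Cn^{-1/2}$ of $s$. For $Q=P_{s'}$ we have
\[
|d_k|=p_{s'}(k)\big|(1+1/k)^{\sigma-s'}-1\big|\le Cn^{-1/2}k^{-s'-1},
\]
so $\Lambda\le nD^2\le C$. By \eqref{eq:mom} and Chebyshev's inequality, $c^*(j)\le C\sqrt S$.

Next, $M\asymp n^{2/(2s+3)}$, and $S$ has order $M^{(7-2s)/3}$, $\log n$ or $1$ according as
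$s<7/2$, $s=7/2$ or $s>7/2$. In each case
\[
S^{3/4}n^{-1/2}+n^{-1/2}+M^{1-\sigma}\le C\rho_n(s).
\]
For $Q\in\mathcal A_s(K\rho_n(s))$, inequality \eqref{eq:tv} therefore gives
$K\le C(\sqrt\Lambda+1)$. If $K$ is large, then $\Lambda\ge cK^2$, and \eqref{eq:mom} yields
\[
\PP_Q\big(T_n^{(j)}\le c^*(j)\big)\le C\Lambda^{-1/2}\le C/K .
\]
Summing over $j$ and using \eqref{eq:J}, we obtain
$\limsup_n\mathcal E_n(s,K\rho_n(s))\le1/(4x^2)+C/K$. Let $K\to\infty$ and then $x\to\infty$.
\end{proof}

\subsection{Perturbations with small Stein discrepancy}\label{sec:pert}

In this subsection the rates and the weight are arbitrary and nonrandom. Fix an integer
$M\ge2$, and let $\pi^\sigma$ be the law $P_\sigma$ conditioned on $\{1,\ldots,M\}$. Write
$\pi_k$ for its pmf, $\Omega=\Omega(\pi^\sigma)$ and
\[
\Pi_k=\pi_1+\cdots+\pi_k,\qquad b_k=\pi_ka_k,\qquad g_k=b_k/\Pi_k,\qquad1\le k\le M .
\]
With $b_0=0$, formula \eqref{eq:h} reads $\pi_kh(k)=b_{k-1}-b_k$. For a real sequence $\delta$
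supported in $\{2,\ldots,M\}$, summation by parts gives
\begin{equation}\label{eq:theta}
\theta(\delta):=\sum_k\delta_k\pi_kh(k)=\sum_{k=1}^M(\delta_{k+1}-\delta_k)\,b_k .
\end{equation}
We look for bounded $\delta$ such that $\sum_k|\delta_k|$ is large and $\|\theta(\delta)\|^2$ is
small compared with $\Omega$.

Two preliminary facts are needed. The first is that the noise controls the increments of
$(g_k)$:
\begin{equation}\label{eq:bessel}
\sum_{k=2}^Mk^{2\sigma}\|g_k-g_{k-1}\|^4\le C\,\Omega^2 .
\end{equation}
To see this, let $Y,Y'$ be independent with law $\pi^\sigma$, and consider the Helmert contrasts
\[
\psi_k(x)=\frac{\one\{x\le k-1\}}{\Pi_{k-1}}-\frac{\one\{x\le k\}}{\Pi_k},\qquad 2\le k\le M.
\]
They are centered and orthogonal in $L^2(\pi^\sigma)$, and
$\E\psi_k(Y)^2=\pi_k/(\Pi_{k-1}\Pi_k)\le Ck^{-\sigma}$. Since $g_k=-\E[h(Y)\mid Y\le k]$, we have
\[
\|g_k-g_{k-1}\|^2=\E\big[\langle\widetilde h(Y),\widetilde h(Y')\rangle\,\psi_k(Y)\psi_k(Y')\big].
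\]
Bessel's inequality for the orthogonal system $\psi_k(Y)\psi_k(Y')$ gives \eqref{eq:bessel}.

The second fact concerns the unit vectors $e_k(t)=(1-t)t^k/\sqrt{\omega(2k)}$, of which $b_k$
and $g_k$ are nonnegative multiples. We have
$\langle e_j,e_k\rangle=\omega(j+k)/\sqrt{\omega(2j)\omega(2k)}$, and $\log\omega$ is convex by
H\"older's inequality. For $j\le k$, the scalar product therefore does not increase when $k$ is
raised or $j$ is lowered by one. Hence
\begin{equation}\label{eq:mono}
0<\langle e_j,e_k\rangle\le\langle e_{j'},e_{k'}\rangle\qquad\text{for }j\le j'\le k'\le k .
\end{equation}

For an odd $r\in\N$ put $\ell=16r$. A \emph{window of order $r$} is a set
$I=\{k_0-\ell,\ldots,k_0+\ell\}\subset\{1,\ldots,M\}$. We attach to it the numbers
\[
\varrho_I=\langle e_{k_0-\ell},e_{k_0+\ell}\rangle,\qquad
\nu_I=\sum_{k=k_0-\ell+1}^{k_0+\ell}\|g_k-g_{k-1}\| .
\]
Part (b) of the next lemma is a local version of the ill-conditioning of Hankel matrices, for
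which see \citet{Be}. We need it for arbitrary rates and relative to the noise.

\begin{lemma}\label{lem:window}
Let $I$ be a window of order $r$.
\begin{enumerate}
\item[(a)] We have $\|e_{k_0+\ell}-e_{k_0-\ell}\|\,\max_{k\in I}\|b_k\|\le2\nu_I$.
\item[(b)] There is a sequence $\delta$ supported in $I$ with $\max_k|\delta_k|\le1$,
$\sum_k|\delta_k|\ge r$ and $\|\theta(\delta)\|\le2^{2-r}\nu_I/\varrho_I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $j,k\in I$,
\[
\|g_k\|\,\|e_k-e_j\|\le\|g_k-g_j\|+\big|\|g_j\|-\|g_k\|\big|\le2\|g_k-g_j\|.
\]
Add these inequalities for $j=k_0-\ell$ and $j=k_0+\ell$, and use $\|b_k\|\le\|g_k\|$.

(b) We may assume that all rates are positive. Indeed, $\varrho_I$ does not depend on the rates,
$\nu_I$ and $\theta(\delta)$ depend on them continuously, and the admissible $\delta$ form a
compact set.

Let $\tau$ be the positive multiple of $t$ for which $e_{k_0+\ell}=\tau^{2\ell}e_{k_0-\ell}$, and
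put $f=\tau^\ell e_{k_0-\ell}$. For $|i|\le\ell$ we have $f\tau^i=\gamma_ie_{k_0+i}$ with
$\gamma_i=\|f\tau^i\|$. The sequence $\log\gamma_i$ is convex, $\gamma_{-\ell}=1$, and
$\gamma_0^2=\varrho_I\le1$. Consequently
\begin{equation}\label{eq:gamma}
\gamma_i\ge\gamma_0^{(\ell+i)/\ell}\ge\varrho_I,\qquad0\le i\le\ell .
\end{equation}

For $x=(x_0,\ldots,x_r)\in\R^{r+1}$ write
\[
(\tau-1)^r\sum_{i=0}^rx_i\tau^i=\sum_{i=0}^{2r}y_i\tau^i .
\]
Put $\Delta_{k_0+i}=y_i\gamma_i/\|b_{k_0+i}\|$ for $0\le i\le2r$, and $\Delta_k=0$ for all other
$k$. We impose the single linear condition $\sum_k\Delta_k=0$ and set
$\delta_k=\sum_{j<k}\Delta_j$. The resulting sequences $\delta$ are supported in
$\{k_0+1,\ldots,k_0+2r\}$ and form a linear space of dimension at least $r$. Choose an extreme
point $\delta$ of the intersection of this space with the cube $\{\max_k|\delta_k|\le1\}$. At
least $r$ of its coordinates have modulus one, so $\sum_k|\delta_k|\ge r$. By \eqref{eq:theta},
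\begin{equation}\label{eq:poly}
\theta(\delta)=f\cdot(\tau-1)^r\sum_{i=0}^rx_i\tau^i .
\end{equation}

Let $b=\max_{k\in I}\|b_k\|$. Since $|\Delta_k|\le2$, inequality \eqref{eq:gamma} gives
$|y_i|\le2b/\varrho_I$. Multiplying $\sum_iy_i\tau^i$ by the power series of $(\tau-1)^{-r}$
shows that $|x_i|\le\binom{r+i}i\max_j|y_j|$. Thus
\begin{equation}\label{eq:coef}
\sum_{i=0}^r|x_i|\le\binom{2r+1}r\frac{2b}{\varrho_I}\le4^r\,\frac{2b}{\varrho_I}.
\end{equation}
For $\tau>0$ put $u=|\log\tau|$. For $0\le i\le r$ we have $\tau^i|\tau-1|^r\le u^re^{2ru}$. On
the other hand, because $r$ is odd,
\[
|\tau^\ell-\tau^{-\ell}|=4\cosh(8ru)\sinh(8ru)\ge e^{8ru}\frac{(8ru)^r}{r!}\ge8^ru^re^{8ru}.
\]
It follows that
\[
\|f\tau^i(\tau-1)^r\|\le8^{-r}\|f(\tau^\ell-\tau^{-\ell})\|=8^{-r}\|e_{k_0+\ell}-e_{k_0-\ell}\|.
\]
Together with \eqref{eq:poly}, \eqref{eq:coef} and part (a), this gives
$\|\theta(\delta)\|\le4\cdot2^{-r}\nu_I/\varrho_I$.
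\end{proof}

\begin{lemma}\label{lem:block}
Let $M=4N$, and let $B=\{iN+1,\ldots,(i+1)N\}$ for some $i\in\{1,2,3\}$. In each of the
following cases there is a sequence $\delta$ supported in $B$, with $\max_k|\delta_k|\le1$ and
$\sum_k|\delta_k|\ge cN$, that satisfies the stated bound.
\begin{enumerate}
\item[(a)] For $N\ge C$, all rates and all weights,
$\|\theta(\delta)\|^2\le CN^{-\sigma-3/2}(\log N)^3\,\Omega$.
\item[(b)] For a weight $w$ with bounded support, $N\ge N_0$ and all rates,
$\|\theta(\delta)\|^2\le2^{-N/40}\,\Omega$. Here $N_0$ depends only on $w$ and on the range of
$\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $r$ be the least odd integer with $2^r\ge N^3$. Place $R=\lfloor N/(32r+1)\rfloor$
disjoint windows of order $r$ in $B$. H\"older's inequality and \eqref{eq:bessel} give
$\sum_I\nu_I^4\le Cr^3N^{-2\sigma}\Omega^2$. Since $R\asymp N/r$, at least $R/2$ of the windows
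satisfy
\[
\nu_I^2\le\nu^2:=Cr^2N^{-\sigma-1/2}\,\Omega .
\]
Call these windows good. One of the following two cases occurs.

\emph{Case 1: at least $R/4$ good windows have $\varrho_I\ge1/N$.} Let $\delta$ be the sum of
the sequences that Lemma \ref{lem:window}(b) provides for these windows. Their supports are
disjoint, so $\max_k|\delta_k|\le1$ and $\sum_k|\delta_k|\ge rR/4\ge cN$. Moreover,
$\|\theta(\delta)\|\le R\cdot4N^{-3}\cdot N\nu\le4\nu/N$, which implies the claim.

\emph{Case 2: at least $R/4$ good windows have $\varrho_I<1/N$.} Put $R'=\lfloor R/8\rfloor$,
and let $k_1<\cdots<k_{2R'}$ be the left endpoints of $2R'$ such windows. In each of them
$\|e_{k_0+\ell}-e_{k_0-\ell}\|^2=2-2\varrho_I\ge1$, so Lemma \ref{lem:window}(a) gives
$\|b_{k_j}\|\le2\nu$. For $j<j'$ the interval $[k_j,k_{j'}]$ contains the $j$th window, so
$0<\langle e_{k_j},e_{k_{j'}}\rangle<1/N$ by \eqref{eq:mono}.

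Let $\delta$ start at zero. Let its increment $\delta_{k+1}-\delta_k$ be $1/R'$ at
$k_1,\ldots,k_{R'}$, be $-1/R'$ at $k_{R'+1},\ldots,k_{2R'}$, and vanish elsewhere. Then
$\delta$ is supported in $B$ and $0\le\delta_k\le1$. For each $j\le R'$ it takes the value
$j/R'$ at least $32r$ times, so $\sum_k\delta_k\ge16rR'\ge cN$. By \eqref{eq:theta},
\[
\|\theta(\delta)\|^2\le\frac{4\nu^2}{R'^2}\Big(2R'+\frac{4R'^2}N\Big)\le\frac{16\nu^2}{R'}
\le Cr^3N^{-\sigma-3/2}\,\Omega .
\]

(b) The increments $\log\omega(k+1)-\log\omega(k)$ are nondecreasing. They are bounded above
because $w$ has bounded support, so they converge. Hence, uniformly over windows $I\subset B$,
\[
2\log\varrho_I=\big[\log\omega(2k_0)-\log\omega(2k_0-2\ell)\big]
-\big[\log\omega(2k_0+2\ell)-\log\omega(2k_0)\big]=o(N).
\]
Take a single window in $B$ of odd order $r\in[N/40,N/33]$. By \eqref{eq:bessel},
$\nu_I^2\le CN^2\Omega$. Lemma \ref{lem:window}(b) gives a sequence with
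$\sum_k|\delta_k|\ge N/40$ and $\|\theta(\delta)\|^2\le2^{-N/20}e^{o(N)}\Omega$.
\end{proof}

\subsection{Lower bounds for generator tests}\label{sec:lower}

The perturbations of Lemma \ref{lem:block} will be large enough for other tests to detect them,
so no argument based on the likelihood ratio is available. We compare the distributions of the
statistic directly.

In the next two lemmas all objects may depend on $n$. We assume that $Y_1,\ldots,Y_m$ are
i.i.d.\ with some pmf $\pi$ on $\{1,\ldots,M\}$, where
\begin{equation}\label{eq:dense}
\liminf_{n\to\infty}\pi_1>0,\qquad m\min_{k\le M}\pi_k\to\infty .
\end{equation}
We use the following case of \citet[Theorem 8]{CW}. There is an absolute constant $C$ such that
every nonzero polynomial $G$ of degree at most two in independent standard normal variables
satisfies
\begin{equation}\label{eq:CW}
\PP\big(|G|\le\varepsilon\,(\E G^2)^{1/2}\big)\le C\sqrt\varepsilon,\qquad\varepsilon>0 .
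\end{equation}
The idea of transferring this bound to other distributions by Gaussian approximation is taken
from \citet{MOO}.

\begin{lemma}\label{lem:anti}
Assume \eqref{eq:dense}. Let $F$ be a polynomial of degree at most two in the counts
$O_k=\#\{i:Y_i=k\}$, with $\Var F>0$. If $\varepsilon_n\to0$, then
$\sup_{x\in\R}\PP(|F-x|\le\varepsilon_n\sqrt{\Var F})\to0$.
\end{lemma}

\begin{proof}
Eliminate $O_1=m-O_2-\cdots-O_M$. Under an auxiliary measure $\PP'$, let $O_2,\ldots,O_M$ be
independent Poisson variables with means $m\pi_k$. The density of their true law with respect to
this one is
\[
\frac{\mathrm{Po}(m\pi_1)(\{m-O_2-\cdots-O_M\})}{\mathrm{Po}(m)(\{m\})},
\]
which is at most $C$ by Stirling's formula. With $U_k=(O_k-m\pi_k)/\sqrt{m\pi_k}$, $k\ge2$, write
\[
F=F(U)=f_0+\sum_k\big(f_kU_k+f_{kk}(U_k^2-1)\big)+\sum_{j<k}f_{jk}U_jU_k,\qquad
V^2=\sum_{k\ge2}f_k^2+\sum_{j\le k}f_{jk}^2 .
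\]
Under $\PP'$ the summands are orthogonal and the fourth moments of the $U_k$ are bounded. Hence
$\Var F\le C\,\E'(F-f_0)^2\le CV^2$. It therefore suffices to show that
$\sup_x\PP'(|F-x|\le C\varepsilon_nV)\to0$.

As its mean tends to infinity, a standardized Poisson variable converges to the standard normal
law, and so does its fourth moment. We can thus construct independent pairs $(U_k,G_k)$ with
standard normal $G_k$ and $\max_k\E'(U_k-G_k)^4\to0$. The difference $F(U)-F(G)$ is the sum of
the orthogonal terms $f_k(U_k-G_k)+f_{kk}(U_k^2-G_k^2)$ and $f_{jk}(U_jU_k-G_jG_k)$. Its second
moment is therefore $o(V^2)$. Since $\E'(F(G)-x)^2\ge V^2$ for every $x$, the claim follows from
\eqref{eq:CW}.
\end{proof}

\begin{lemma}\label{lem:couple}
Assume \eqref{eq:dense}. Let $\delta$ satisfy $\sum_k\delta_k\pi_k=0$ and
$\kappa=\max_k|\delta_k|\to0$. Suppose that $\theta=\sum_k\delta_k\pi_kh(k)$ satisfies
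$m\|\theta\|^2\le\kappa'\,\Omega(\pi)$ with $\kappa'\to0$. Let $(Y_i,Y_i^+,Y_i^-)$ be i.i.d.\
triples in which $Y_i^\pm$ has pmf $\pi_k(1\pm\delta_k)$ and is maximally coupled with $Y_i$. For
an arbitrary real function $u$ put
\[
F=\sum_{i\ne j}\langle h(Y_i),h(Y_j)\rangle+\sum_iu(Y_i),
\]
and define $F^\pm$ in the same way from the $Y_i^\pm$. Then
$\sup_x\PP\big(F\le x<\min(F^+,F^-)\big)\to0$.
\end{lemma}

\begin{proof}
If $\Var F=0$, then $F^\pm=F$. Assume $\Var F>0$ and write $\Omega=\Omega(\pi)$. The Hoeffding
decomposition under $\pi$ has the form
\[
F=\E F+\sum_i\widetilde u(Y_i)+\sum_{i\ne j}\langle\widetilde h(Y_i),\widetilde h(Y_j)\rangle,
\qquad\E\widetilde u(Y_1)=0 .
\]
It gives
\[
\Var F=m\,\E\widetilde u(Y_1)^2+2m(m-1)\Omega^2\ge m\,\E\widetilde u(Y_1)^2+m^2\Omega^2 .
\]
The numbers $\E\widetilde u(Y_1^+)$ and $\E\widetilde u(Y_1^-)$ add up to zero. Replacing
$\delta$ by $-\delta$ if necessary, we may assume $\E\widetilde u(Y_1^+)\le0$. Since
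$\E\widetilde h(Y_1^+)=\theta$, we get
\[
\E(F^+-F)\le m^2\|\theta\|^2\le\kappa'\sqrt{\Var F}.
\]

We turn to the variance of $F^+-F$. Under a maximal coupling, both $\PP(Y_1=k,\,Y_1^+\ne Y_1)$
and $\PP(Y_1^+=k,\,Y_1^+\ne Y_1)$ are at most $\kappa\pi_k$. The linear part of $F^+-F$
therefore has variance at most $4\kappa m\,\E\widetilde u(Y_1)^2$. The quadratic part is
$\sum_{i\ne j}H_{ij}$ with
\[
H_{ij}=\langle\widetilde h(Y_i^+),\widetilde h(Y_j^+)\rangle
-\langle\widetilde h(Y_i),\widetilde h(Y_j)\rangle .
\]
The variable $H_{12}$ vanishes unless $Y_1^+\ne Y_1$ or $Y_2^+\ne Y_2$, and the pmf of $Y_i^+$
is at most $2\pi$. Hence $\E H_{12}^2\le12\kappa\Omega^2$. The conditional mean of $H_{12}$ given
the first triple is $\langle\widetilde h(Y_1^+),\theta\rangle$. By \eqref{eq:op}, its second
moment is at most $2\Omega\|\theta\|^2$. The variance formula for $U$-statistics now gives
\[
\Var\sum_{i\ne j}H_{ij}\le8m^3\Omega\|\theta\|^2+24\kappa m^2\Omega^2
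\le(8\kappa'+24\kappa)\Var F .
\]
So there are $\varepsilon_n\to0$ with $\PP(F^+-F>\varepsilon_n\sqrt{\Var F})\to0$. Since $F$ is a
polynomial of degree at most two in the counts, Lemma \ref{lem:anti} completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $s>1$ and $\alpha\in(0,1)$. Consider a generator test that is regular at $s$ and satisfies
$\limsup_n\PP_s(H_0\text{ is rejected})\le\alpha$. There is an $\eta>0$, depending only on $s$,
$\alpha$ and $\phi$, such that
\[
\liminf_{n\to\infty}\mathcal E_n(s,\varepsilon_n)\ge\eta
\]
for every positive sequence $(\varepsilon_n)$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\varepsilon_n=o\big((n\log^3n)^{-2(s-1)/(2s+3)}\big)$.
\item[(b)] $\varepsilon_n=o\big((\log n)^{1-s}\big)$, and the weight has bounded support and does
not depend on $(n,J_n)$.
\item[(c)] $\varepsilon_n=o(n^{-1/2})$.
\end{enumerate}
\end{theorem}

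\begin{proof}
We first note that
\begin{equation}\label{eq:dist}
\dtv(Q,\mathcal Z)\ge c\,\dtv(Q,P_s)\qquad\text{whenever }q(1)=p_s(1).
\end{equation}
Indeed, $s'\mapsto P_{s'}$ is locally Lipschitz in total variation, and $s'\mapsto p_{s'}(1)$ has
a positive derivative. So for all $s'>1$,
\[
\dtv(P_{s'},P_s)\le C|p_{s'}(1)-p_s(1)|\le C\dtv(Q,P_{s'}),
\]
and the triangle inequality gives \eqref{eq:dist}.

Case (c) is the usual two-point bound, valid for all tests. Move mass $C\varepsilon_n$ from the
point $2$ to the point $3$. By \eqref{eq:dist}, the resulting law lies in
$\mathcal A_s(\varepsilon_n)$. Its $\chi^2$-divergence from $P_s$ is $o(1/n)$, so $H_0$ is
accepted with probability at least $1-\alpha-o(1)$. We treat (a) and (b) together.

\emph{Step 1: freezing the test.} By Chebyshev's inequality there is an $A\ge1$, depending only
on $s$, $\alpha$ and $\phi$, such that $J_n$ lies in a set of at most $A$ integers with
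$\PP_s$-probability at least $1-(1-\alpha)/4$. Put $\eta=(1-\alpha)/(4A)$. For large $n$ there
is then an integer $j_n$ with
\begin{equation}\label{eq:freeze}
\PP_s(H_0\text{ is accepted},\ J_n=j_n)\ge2\eta .
\end{equation}
From now on $\sigma$, $(\lambda_k)$, $w$, $\chi$ and $c^*$ are the nonrandom values that belong
to $(n,j_n)$, and $T_n$ is computed with these values. Regularity and \eqref{eq:freeze} imply
$(\sigma-s)\log n\to0$.

\emph{Step 2: the alternatives.} Put $M=4N$, where
\[
N=\big\lceil(n\log^3n)^{2/(2s+3)}\big\rceil\ \text{ in case (a)},\qquad
N=\lceil40\log_2n\rceil\ \text{ in case (b)}.
\]
In both cases $\varepsilon_n=o(N^{1-s})$ and $nN^{-s}\to\infty$. Also
$\pi^\sigma_k/\pi^s_k\to1$ uniformly in $k\le M$. By \eqref{eq:Omega}, this gives
$\Omega(\pi^\sigma)\le2\,\Omega(\pi^s)$ for large $n$.

Lemma \ref{lem:block} provides sequences $\delta^{(1)},\delta^{(2)},\delta^{(3)}$ on the three
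disjoint blocks, each with $n\|\theta(\delta^{(i)})\|^2\le C\,\Omega(\pi^\sigma)$. Two
homogeneous linear equations in three unknowns have a nonzero solution. So we can choose
$x\in\R^3$ with $\max_i|x_i|=1$ such that $\delta^*=\sum_ix_i\delta^{(i)}$ satisfies
\begin{equation}\label{eq:constraints}
\sum_k\delta_k^*\pi^\sigma_k=0,\qquad\sum_k\delta_k^*\pi^\sigma_k\phi(k)=0 .
\end{equation}
Then $\max_k|\delta_k^*|\le1$, $\sum_k|\delta_k^*|\ge cN$ and
$n\|\theta(\delta^*)\|^2\le C\,\Omega(\pi^s)$. For a positive sequence $\kappa_n\to0$ put
\[
\delta_k=\kappa_n\delta_k^*\,\pi^\sigma_k/\pi^s_k,\qquad q^\pm(k)=p_s(k)(1\pm\delta_k),
\]
with $\delta_k=0$ for $k>M$. For large $n$ these are the pmfs of two laws $Q^\pm$ with
$q^\pm(1)=p_s(1)$ and $\dtv(Q^\pm,P_s)\ge c\kappa_nN^{1-s}$. In view of \eqref{eq:dist}, we can
let $\kappa_n$ tend to zero so slowly that $Q^\pm\in\mathcal A_s(\varepsilon_n)$. Furthermore,
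\begin{equation}\label{eq:small}
n\Big\|\sum_k\delta_k\pi^s_kh(k)\Big\|^2=n\kappa_n^2\|\theta(\delta^*)\|^2
\le C\kappa_n^2\,\Omega(\pi^s).
\end{equation}

\emph{Step 3: the statistic.} Construct i.i.d.\ triples $(X_i,X_i^+,X_i^-)$ with marginal laws
$P_s,Q^+,Q^-$ as follows. If $X_i>M$, put $X_i^\pm=X_i$. Conditionally on $X_i\le M$, use the
coupling of Lemma \ref{lem:couple} with $\pi=\pi^s$. Let $T_n^\pm$ and $J_n^\pm$ be computed from
the $X_i^\pm$.

Condition on the positions and values of the observations that exceed $M$. With probability
tending to one, the number $m$ of remaining observations lies in $[n/2,n]$, and then
\eqref{eq:dense} holds. As a function of these $m$ observations, $nT_n$ has the form of $F$ in
Lemma \ref{lem:couple}, up to an additive constant. The function $u$ absorbs $n\chi$ and the
scalar products with the large observations. By \eqref{eq:small} the lemma applies. It holds for
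arbitrary sequences of $m\in[n/2,n]$ and of $u$, hence uniformly in both. Therefore
\begin{equation}\label{eq:Tclose}
\PP\big(T_n\le c^*<\min(T_n^+,T_n^-)\big)\to0 .
\end{equation}

\emph{Step 4: the estimate.} Let $W=n^{-1/2}\sum_i\phi(X_i)$, and define $W^\pm$ likewise. By
\eqref{eq:constraints}, the differences $\phi(X_i^\pm)-\phi(X_i)$ are centered, so
\[
\E(W^\pm-W)^2=\E\big(\phi(X_1^\pm)-\phi(X_1)\big)^2\le4\max_k|\delta_k|\;\E\phi(X_1)^2\to0 .
\]
If $\phi$ is constant, then $J_n^\pm=J_n$. Otherwise $W-\E W$ has a nondegenerate normal limit,
so the probability that $W$ lies within $o(1)$ of an integer tends to zero. In both cases
$\PP(J_n^\pm\ne J_n)\to0$.

Combine this with \eqref{eq:freeze} and \eqref{eq:Tclose}. With probability at least
$2\eta-o(1)$ we have $J_n^+=J_n^-=j_n$ and $\min(T_n^+,T_n^-)\le c^*$. On this event the test
accepts at least one of the two perturbed samples. Hence
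\[
\PP_{Q^+}(H_0\text{ is accepted})+\PP_{Q^-}(H_0\text{ is accepted})\ge2\eta-o(1),
\]
which proves the theorem.
\end{proof}

\begin{remark}
Case (b) contains the weights $(1-t)^\beta$ used by \citet{EH}. It applies to their statistic
with rounded maximum likelihood estimate under any calibration as in Definition \ref{def:test}
that keeps the level. It also shows that the dependence of the weight \eqref{eq:design} on $n$
is needed: a fixed weight on $[0,1]$ gives no polynomial rate, even with the best birth rates.
\end{remark}

\section{Comparison with other procedures}\label{sec:comp}

For the simple hypothesis $Q=P_s$, the bounds of \citet{VV} give the optimal rate
\[
\rho_n^*(s)=\begin{cases}
n^{-2(s-1)/(2s-1)},&1<s<3/2,\\
n^{-1/2}(\log n)^{3/4},&s=3/2,\\
n^{-1/2},&s>3/2.
\end{cases}
\]
To compare like with like, we check that their weighting also attains this rate for the
composite hypothesis.

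\begin{proposition}\label{prop:all}
For every $\alpha\in(0,1)$ there is a test of \eqref{eq:H0} with level $\alpha$ that separates
at rate $\rho_n^*(s)$ at every $s>1$.
\end{proposition}

\begin{proof}
Repeat the construction of Section \ref{sec:upper} with $M=\lceil n^{2/(2\sigma-1)}\rceil$,
$v_k=k^{2\sigma/3}$ and the $\R^M$-valued function
\[
h(x)=\big(\sqrt{v_k}\,(\one\{x=k\}-p_\sigma(k))\big)_{k\le M}.
\]
Put $d_k=q(k)-p_\sigma(k)$, $D^2=\sum_{k\le M}v_kd_k^2$, $S=\sum_{k\le M}1/v_k$ and
$\Lambda=nD^2/\sqrt S$. Then $\|\E_Qh(X)\|=D$, and \eqref{eq:tv} follows from the
Cauchy--Schwarz inequality. The covariance matrix of $h(X)$ is dominated by the diagonal matrix
with entries $v_kq(k)$. Since $v_M=M^{\sigma-1/2}M^{1/2-\sigma/3}\le Cn\sqrt S$, we get
\[
\Omega(Q)^2\le\sum_{k\le M}v_k^2q(k)^2\le2S+2v_MD^2\le CS(1+\Lambda).
\]
So \eqref{eq:var} yields \eqref{eq:mom}. For $Q=P_{s'}$ with $|s'-\sigma|\le Cn^{-1/2}$ and
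$k\le M$, we have $|d_k|\le Cn^{-1/2}k^{-\sigma}(1+\log k)$, and thus $\Lambda\le C$. Finally,
$S^{3/4}n^{-1/2}+M^{1-\sigma}\le C\rho_n^*(s)$ if $|\sigma-s|\le Cn^{-1/2}$. These are all the
facts about the statistic that the proof of Theorem \ref{thm:upper} uses.
\end{proof}

For $1<s<7/2$ we have
\[
\frac{2(s-1)}{2s+3}<\min\Big\{\frac12,\ \frac{2(s-1)}{2s-1}\Big\}.
\]
In this range, by Theorem \ref{thm:lower}, every regular generator test of asymptotic level
$\alpha$ loses a power of $n$ against the test of Proposition \ref{prop:all}. For $s>7/2$, the
generator test of Theorem \ref{thm:upper} is rate optimal among all tests.

\begin{remark}
The lower bound also covers kernel Stein tests with Gaussian kernels. By \eqref{eq:h},
$\langle h(x),h(x')\rangle$ is the Stein kernel of the difference operator
$g\mapsto(k/(k-1))^\sigma g(k-1)-g(k)$, whose first term is omitted at $k=1$, for the base
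kernel $\lambda_j\lambda_k\,\omega(j+k)$. Given a bandwidth $b>0$, choose $w$ so that
$(1-t)^2w(\mathrm dt)$ is the lognormal law with $\omega(x)=e^{x^2/(2b^2)}$, and put
$\lambda_k=u_ke^{-k^2/b^2}$ with $u_k\ge0$. The base kernel becomes
\[
u_ju_k\exp\big(-(j-k)^2/(2b^2)\big).
\]
This gives the discrete kernel Stein discrepancy of \citet{YLRN} on $\N$, without their cyclic
boundary convention and with a tilt in the sense of \citet{HM}. Under the assumptions of
Theorem \ref{thm:lower}, no choice of bandwidth and tilt as functions of $(n,J_n)$ improves the
exponent in \eqref{eq:rate}.
\end{remark}

\section{Comments and Outlook}\label{sec:out}

Tuning the birth rates together with the weight turns a rate that is at best logarithmic into a
polynomial one. Among regular generator tests the best exponent is
$\min\{1/2,\,2(s-1)/(2s+3)\}$. It is smaller than that of unrestricted tests exactly when
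$s<7/2$, a range that contains all Zeta laws with infinite variance.

Several questions remain. For $s\le7/2$ our bounds differ by logarithmic factors. In particular,
we do not know whether a generator test attains $n^{-1/2}$ at $s=7/2$. Theorem \ref{thm:lower}
keeps the worst-case power away from one, but it does not show that this power tends to
$\alpha$. It is proved for rounded estimates and does not cover the unrounded maximum likelihood
estimator.

The test of Theorem \ref{thm:upper} omits the diagonal and uses conservative critical values. We
have not studied its power in small samples, nor the best exponent when the diagonal is kept.
Finally, Section \ref{sec:pert} relies on nearest-neighbour jumps and on the test functions
$t^x$. It would be interesting to know which generators with longer jumps attain $\rho_n^*(s)$
with the same test functions.

\end{document}
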